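\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Omt}{\widetilde{\Omega}}

\begin{document}
\title{A Polylogarithmic Approximation for Undirected\\ Time Disjoint Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Time Disjoint Walks (TDW), each of \(k\) vehicles receives a departure time and a walk, which it follows at unit speed without stopping. No two vehicles may be at a vertex simultaneously. Bayen, Goodman and Vinitsky introduced the problem, gave an \(O(k)\)-approximation, and asked about three variants: undirected graphs, non-integer lengths and delays, and a prescribed gap (a \emph{headway} \(g\)) between visits to a vertex.

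We treat the three variants together. Our main theorem holds for every undirected graph with positive rational lengths. If the trips can be routed fractionally on paths of length at most \(T\), with load at most \(T/g\) on each vertex, then all vehicles can be delivered by time \(T\cdot\mathrm{polylog}\,k\). The factor does not depend on the size of the graph, the lengths, or the headway. This gives randomized \(\mathrm{polylog}\,k\)-approximations for min-sum and min-max undirected TDW whenever each trip is at least one headway long, as it always is in the original model.

The theorem fails on DAGs, and it fails if walks may not repeat vertices. We also show that its factor cannot be reduced to \(o(\log^{1/5}k)\), and that with general lengths a constant-factor approximation would put NP in zero-error quasi-polynomial time.
\end{abstract}

\section{Introduction}
\subsection{Related work}
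Time Disjoint Walks was proposed by Bayen, Goodman and Vinitsky~\cite{BGV} as a model for routing autonomous vehicles. It relaxes Disjoint Paths by letting two trips share a vertex at different times. A vehicle may wait before it departs, but never afterwards. They proved that the min-sum problem is APX-hard, and that a greedy algorithm has ratio \(\Theta(k)\) on general digraphs and \(\Theta(k/\log k)\) on bounded-degree DAGs. They left open the variants with undirected graphs, non-integer data, and large gaps between visits. We know of no published ratio better than \(O(k)\) for undirected graphs.

If vehicles may queue along the way, we arrive at packet routing. Paths of congestion \(C\) with at most \(D\) edges can be scheduled in \(O(C+D)\) steps~\cite{LMR}, which leads to a constant-factor approximation~\cite{ST}. If paths are prescribed and packets wait only at their sources, the problem is called direct routing and is hard to approximate~\cite{BMMS}. The closest result to ours is due to Busch, Magdon-Ismail and Mavronicolas~\cite{BMM}. They route packets without buffers in undirected networks, within a factor of \(C+D\) that is polylogarithmic in the numbers of vertices and packets. We borrow their idea of storing packets by keeping them in motion inside small regions. In their model every edge takes one step, conflicts occur on edges, and packets can pass each other in opposite directions. Headways were studied by Bhaskar et al.~\cite{BEK} for a single source and sink. For exact and parameterized algorithms in related models, see~\cite{BEFG,KMM}.

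Lengths and headways create three difficulties that packet routing does not have. On a long edge, turning back wastes time only in large amounts. On an edge shorter than the headway, vehicles cannot pass each other. Finally, a route may contain far more vertices than there are headways in the whole schedule. When lengths are tiny, we must therefore move many vehicles at once along vertex-disjoint paths. Maximizing the number of disjointly connected pairs is almost polynomially hard to approximate, even in grids~\cite{CKN}. Polylogarithmic algorithms for disjoint paths, such as~\cite{CL}, allow congestion two, which here would mean collisions.

\subsection{Contributions}
We show that, on undirected graphs, a static fractional flow determines the optimal makespan up to a polylogarithmic factor and an additive headway. For \(T\geq g\), a \emph{\(T\)-flow} routes each trip fractionally on paths of length at most \(T\), with load at most \(T/g\) on every vertex. An instance is \emph{proper} if the ends of each trip are at distance at least \(g\). Our results are as follows:
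\begin{itemize}
\item Every undirected instance with a \(T\)-flow has a solution of makespan \(T\cdot\mathrm{polylog}\,k\) (Theorem~\ref{thm:main}). It can be found in expected polynomial time, with repeated traversals of an edge written in compressed form.
\item On proper undirected instances, min-sum and min-max TDW have \(\mathrm{polylog}\,k\)-approximation algorithms (Theorem~\ref{thm:approx}). This includes the problem of~\cite{BGV} on every digraph in which each arc has a reverse arc of the same length.
\item In the worst case, the first result must lose a power of \(\log k\) (Theorem~\ref{thm:gap}). On DAGs, or with paths in place of walks, the loss can be \(\Omega(k)\) (Proposition~\ref{prop:grid}).
\item Proper undirected instances with rational lengths admit no constant-factor approximation, unless \(\mathrm{NP}\subseteq\mathrm{ZPTIME}(2^{\mathrm{polylog}\,n})\) (Theorem~\ref{thm:hard}).
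\end{itemize}
The exponent in our upper bounds is large, and we have not tried to reduce it.

Section~\ref{sec:def} defines the problem, and Section~\ref{sec:lower} gives the two lower bounds on makespan. Section~\ref{sec:prelim} develops two general routing tools. The hardness result is in Section~\ref{sec:hard}, the algorithm and its analysis are in Section~\ref{sec:alg}, and open problems are in Section~\ref{sec:concl}.

\section{Undirected Time Disjoint Walks}\label{sec:def}
We write \([b]:=\{1,\dots,b\}\), and \(\log\) has base two. A \emph{walk} may repeat vertices and edges, so in particular it may turn back at a vertex. A \emph{path} repeats no vertex. For a walk \(W\), let \(\lambda(W)\) be its length and \(\lambda(W,j)\) the length of the part ending at its \(j\)th vertex.

\begin{definition}[Undirected TDW]
An instance consists of a simple connected undirected graph \(G=(V,E)\), lengths \(\lambda:E\to\Q_{>0}\), a headway \(g\in\Q_{>0}\), and \(k\geq2\) trips \((s_i,t_i)\) on \(2k\) distinct vertices, called terminals. Given a delay \(d_i\geq0\) and a walk \(W_i\) from \(s_i\) to \(t_i\), trip \(i\) \emph{visits} the \(j\)th vertex of \(W_i\) at time \(d_i+\lambda(W_i,j)\). Two trips \emph{collide} if they visit a common vertex at times less than \(g\) apart. A \emph{solution} is a choice of delays and walks with no collision. The objective is to minimize either the sum or the maximum (the \emph{makespan}) of the arrival times \(d_i+\lambda(W_i)\).
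\end{definition}

If the lengths are integers and \(g=1\), rounding all delays down creates no collision. We then recover the problem of~\cite{BGV} on symmetric digraphs, and every such instance is proper.

Some assumption like properness is needed for a multiplicative guarantee. Suppose the edges have total length \(\epsilon\). The optimal makespan is at most \(\epsilon\) if the trips have vertex-disjoint paths, and at least \(g\) otherwise. Telling these cases apart is NP-hard, however small \(\epsilon/g\) is.

A walk may cross a short edge exponentially many times. Our algorithm therefore writes each back-and-forth stretch as an edge together with a repetition count in binary.

\begin{definition}[\(T\)-flow]
For \(T\geq g\), a \emph{\(T\)-flow} sends one unit of fractional flow from each \(s_i\) to \(t_i\) on paths of length at most \(T\), so that the paths containing any given vertex carry at most \(T/g\) in total.
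\end{definition}

In a solution of makespan \(M\), at most \(M/g+1\) trips visit any vertex. Shortening the walks to paths thus gives an \((M+g)\)-flow. This would remain true if vehicles were allowed to stop on edges.

\section{Lower bounds on the makespan}\label{sec:lower}
We first examine how much must be lost in turning a \(T\)-flow into a solution.

\subsection{Paths and DAGs lose a linear factor}
\begin{proposition}\label{prop:grid}
For every \(k\geq 2\) there is a proper instance with \(g=1\) and a \(3\)-flow in which every solution consisting of paths has makespan at least \((k-1)/2\). The graph has an acyclic orientation that supports the same flow.
\end{proposition}
\begin{proof}
Take a grid with \(k\) rows and \(2k\) columns whose edges have total length \(1/2\). Attach \(s_i\) to the top of column \(i\), and \(t_i\) to the top of column \(k+i\), by edges of length \(1\). Sending trip \(i\) down column \(i\), right along row \(i\), and up column \(k+i\) gives a \(3\)-flow. These directions extend to an acyclic orientation.

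The ends of any two trips alternate around the outer face, so any paths for them share a grid vertex. A path with delay \(d\) is in the grid only during \([d+1,d+3/2]\). Hence any two delays differ by at least \(1/2\).
\end{proof}

\subsection{Walks lose a power of the logarithm}
\begin{theorem}\label{thm:gap}
For infinitely many \(k\) there is a proper instance with \(g=1\) and a \(3\)-flow in which every solution has makespan at least \(\log^{1/5}k\).
\end{theorem}
\begin{proof}
We adapt Erd\H{o}s's construction of graphs with large girth and no large independent set~\cite{Erdos}. Let \(\tau\) be a large integer, \(n:=2^{\tau^5}\), \(d:=\tau^{5/2}\) and \(L:=\lceil8\tau d\rceil\). Let \(H_1,\dots,H_\tau\) be independent random graphs on \([n]\) with edge probability \(d/n\), and let \(H\) be their union as a multigraph.

For \(a:=\lceil n/(2\tau^2)\rceil\), the probability that some \(H_b\) has an independent set of size \(a\) is at most \(\tau(2e\tau^2e^{-d(a-1)/(2n)})^a=o(1)\). The expected number of vertices of degree above \(L\) in \(H\) is at most \(n/8\). The expected number of cycles with at most \(2\tau L\) edges, including pairs of parallel edges, is at most \(\sum_{j\leq2\tau L}(\tau d)^j=o(n)\). So for some outcome we can delete at most \(n/2\) vertices and obtain maximum degree at most \(L\), girth above \(2\tau L\), and no independent set of size \(a\) in any \(H_b\).

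The \(k\) remaining vertices index the trips. The vertices of \(G\) are the edges of \(H\) and the \(2k\) terminals. For each \(i\), add a path \(P_i\) that starts at \(s_i\), runs through the edges of \(H_1\) at \(i\), then through those of \(H_2\), and so on, and ends at \(t_i\). Edges at terminals have length \(1\), and all others have length \(1/L\). The paths \(P_i\) form a \(3\)-flow. The vertices at which a cycle of \(G\) switches between these paths form a closed trail in \(H\). Hence \(G\) also has girth above \(2\tau L\).

Suppose a solution has makespan below \(\tau\). Then \(W_i\cup P_i\) has at most \(\tau L+L+1\leq2\tau L\) edges, so it is a tree. Thus \(W_i\) visits every vertex of \(P_i\), and the first visits occur in order. The integer parts of the first-visit times change at most \(\tau-1\) times along \(P_i\). So there are \(b,j\in[\tau]\) such that trip \(i\) first visits all of its \(H_b\)-edges during \([j-1,j)\). At least \(k/\tau^2\geq n/(2\tau^2)\) trips have the same pair \((b,j)\). Two of them are adjacent in \(H_b\), and these two collide. The makespan is therefore at least \(\tau\geq\log^{1/5}k\).
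\end{proof}

\section{Approximation preliminaries}\label{sec:prelim}
The notations \(\Ot\) and \(\Omt\) hide a constant times a fixed power of \(\log k\), where \(k\) is always the number of trips in the input. We use two standard inequalities:
\begin{itemize}
\item (Chernoff) If \(Y\) is a sum of independent \([0,1]\)-valued variables and \(t\geq6\,\mathbb{E}Y\), then \(\Pr[Y\geq t]\leq2^{-t}\).
\item (Reverse Markov) If \(0\leq Y\leq y\) and \(\mathbb{E}Y\geq\mu\), then \(\Pr[Y\geq\mu/2]\geq\mu/(2y)\).
\end{itemize}
Each random step below has a goal that can be checked in polynomial time and is met with probability \(\Omt(1)\). We repeat the step until it succeeds.

\subsection{From flows to disjoint trees}
We use the demand maximization theorem for confluent flows of Chen, Kleinberg, Lov\'asz, Rajaraman, Sundaram and Vetta.

\begin{theorem}[\cite{CKL}]\label{thm:confluent}
Consider a digraph with a set of sinks and nonnegative demands on its vertices. Suppose all demand can be routed fractionally to the sinks so that, at each vertex, the entering flow plus the demand is at most \(c\). Then one can find, in polynomial time, vertex-disjoint in-trees rooted at the sinks along which at least one third of the total demand is routed, with at most \(c\) reaching each root.
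\end{theorem}

We need a two-sided version that also controls lengths. The length bound comes from min-cost flow potentials, as in Ford and Fulkerson's temporally repeated flows~\cite{FF}. See~\cite{GKQ} for earlier work on confluent flows with lengths.

\begin{definition}[Hourglasses]
An \emph{hourglass} in an edge-weighted graph is a tree \(F\) that is the union of two subtrees \(F^-\) and \(F^+\) with exactly one common vertex, the \emph{neck}. We root \(F\) at the neck, and count each vertex as its own ancestor. The \emph{depth} of \(F\) is the largest weight of a path in \(F\) starting at the neck.
\end{definition}

\begin{lemma}\label{lem:hourglass}
Consider an undirected multigraph with positive edge weights \(w\), in which vertex \(v\) holds \(r(v)\) red and \(b(v)\) blue tokens. Let \(Q\in\Z_{\geq1}\) and \(R>0\). Suppose there is a fractional flow of value \(f>0\) on paths of weight at most \(R\), with one-vertex paths allowed. Suppose that for each \(v\), at most \(r(v)\) flow starts at \(v\), at most \(b(v)\) ends at \(v\), and at most \(Q\) is on paths containing \(v\).

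Then one can find, in polynomial time, an integer \(a\in[Q]\) and \(p\) vertex-disjoint hourglasses of depth at most \(2R\), with \(pa=\Omega(f/\log2Q)\). Each has at least \(a\) red tokens in \(F^-\) and at least \(a\) blue tokens in \(F^+\). If no vertex holds more than one token, then each hourglass contains \(O(a\log2Q)\) tokens in all.
\end{lemma}
\begin{proof}
We may assume that \(f\) is a positive integer. If \(f<1\), raise a single path to value \(1\), and otherwise scale down to \(\lfloor f\rfloor\). Let \(\Phi(c)\) be the maximum of
\[
\sum_Px_P\Big(1-\frac{w(P)}{2R}\Big)
\]
over path flows \(x\) of value at most \(f\) that obey the token bounds and put load at most \(c\) on each vertex. Paths of any weight are allowed. This is a min-cost flow problem, so for integer \(c\) we can find an integral optimum and an optimal dual solution.

Let \(\ell:=1+\lceil\log Q\rceil\). Then \(\Phi(2^{\ell-1})\geq f/2\). If \(\Phi(1)\geq f/(2\ell)\), the optimum for \(c=1\) consists of at least \(f/(2\ell)\) disjoint paths of weight at most \(2R\). These are hourglasses with \(a=1\).

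Otherwise, fix a power of two \(c<Q\) with \(\Phi(2c)-\Phi(c)\geq f/(2\ell)\), and an integral optimum for \(c\). The dual minimizes \(\sum_v(r(v)\alpha_v+b(v)\beta_v+cy_v)+f\zeta\) over nonnegative variables, subject to
\[
\alpha_u+y(P)+\frac{w(P)}{2R}+\beta_v+\zeta\geq1\qquad\text{for every path \(P\) from \(u\) to \(v\).}
\]
An optimal dual solution for \(c\) is feasible for \(2c\), so \(c\sum_vy_v\geq f/(2\ell)\).

Let \(\pi(v)\) be the minimum of \(\alpha_u+y(P-v)+w(P)/(2R)\) over all \(u\) and all paths \(P\) from \(u\) to \(v\). The constraint of every flow path is tight, so each of its prefixes attains this minimum. Hence \(0\leq\pi(v)\leq\pi(v)+y_v\leq1\) on flow paths, and consecutive vertices \(u,v\) of a flow path satisfy
\begin{equation}\label{eq:potential}
\pi(v)=\pi(u)+y_u+\frac{w(uv)}{2R}.
\end{equation}
Every vertex with \(y_v>0\) lies on exactly \(c\) flow paths. By averaging, there is a \(\theta\) for which the set \(X:=\{v\mid\pi(v)\leq\theta<\pi(v)+y_v\}\) has size at least \(\sum_vy_v\).

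Cut each flow path that meets \(X\) at that vertex. By~\eqref{eq:potential}, the earlier vertices \(u\) have \(\pi(u)+y_u<\theta\), and the later vertices \(v\) have \(\pi(v)>\theta\). So each path meets \(X\) at most once, and the union of the prefixes meets the union of the suffixes only in \(X\).

Apply Theorem~\ref{thm:confluent} to the \(c|X|\) prefixes, with sinks \(X\). At least \(c|X|/3\) demand is routed, so at least \(|X|/6\) roots receive \(c/6\) or more. Apply the theorem again to the reversed suffixes that leave these roots. We obtain \(p\geq|X|/36\) disjoint hourglasses with \(a:=\lceil c/6\rceil\), and \(pa\geq f/(432\ell)\). Summing~\eqref{eq:potential} along a tree path bounds the depth by \(2R\).

Finally, suppose no vertex holds two tokens. In both cases the hourglasses lie in the support of an optimal integral flow. Every token in that support is at an end of some flow path, since otherwise we could shorten a path and increase the objective. So the hourglasses contain at most \(2f\) tokens. At least half of them contain at most \(4f/p=O(a\ell)\) tokens, and we keep those.
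\end{proof}

\subsection{From matchings to prescribed pairs}
Lemma~\ref{lem:hourglass} gives no control over which red token is joined to which blue one. We regain control with a version of the cut-matching game~\cite{KRV}. The entropy argument is that of Khandekar, Khot, Orecchia and Vishnoi~\cite{KKOV}, and the ball growing is that of Leighton and Rao~\cite{LR}. Cut-matching games are also used to obtain routes with few steps in~\cite{HHL}.

\begin{lemma}\label{lem:relay}
Consider \(m\) pairs from a set of \(N\) nodes, with repetitions allowed, and an integer \(\sigma\geq1\). Suppose that an oracle, given a partition \((A,B)\) of the nodes that separates at least \(m/4\) pairs, returns a matching of \(\sigma\) edges between \(A\) and \(B\). Then, in polynomial time and with at most \(\rho:=\lceil8(N/\sigma)\ln2N\rceil\) calls, we can join at least \(m/2\) pairs by paths in the union of the returned matchings. Each path has at most \(h=O(\rho\log2N)\) edges, and each edge is on at most \(\lceil16hm/\sigma\rceil\) paths.
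\end{lemma}
\begin{proof}
Let \(H\) be the multigraph of the matchings received so far, and suppose it has at most \(\rho\sigma\) edges. Any spanning subgraph of \(H\) can be partitioned into clusters of diameter at most \(h=O(\rho\log2N)\), with at most \(\sigma/16\) edges between clusters. To do so, grow a ball until the number of edges leaving it is at most \(1/(16\rho)\) times the number inside it, remove the ball, and repeat.

Start with no paths, and call an edge \emph{full} once it is on \(\lceil16hm/\sigma\rceil\) paths. While some unrouted pair can be joined by at most \(h\) non-full edges, route it. If at least \(m/2\) pairs get routed, stop.

Otherwise, cluster the graph of non-full edges. Each unrouted pair has its ends in different clusters. Placing the clusters greedily on two sides gives a partition \((A,B)\) that separates at least \(m/4\) pairs. At most \(\sigma/16\) edges are full, so at most \(\sigma/8\) edges of \(H\) cross it. Call the oracle, add its matching to \(H\), and start again.

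To bound the number of calls, give each node \(u\) a distribution \(p_u\) on the nodes, initially the point mass at \(u\). When an edge \(uv\) is added, replace \(p_u\) and \(p_v\) by their average \(\bar p\). The sum of the entropies rises by \(\mathrm{KL}(p_u\|\bar p)+\mathrm{KL}(p_v\|\bar p)\geq0\), and it never exceeds \(N\ln N\).

Consider the call on \((A,B)\). The quantity \(\sum_{u\in A}p_u(B)+\sum_{v\in B}p_v(A)\) was initially zero. Only edges crossing the partition changed it, each by at most \(1\), so it is now at most \(\sigma/8\). At most \(\sigma/2\) of its terms exceed \(1/4\). Thus at least \(\sigma/2\) new edges \(uv\) have \(p_u(A)\geq3/4\) and \(p_v(A)\leq1/4\). By Pinsker's inequality, each of them adds at least \(1/4\) to the entropy. So each call adds at least \(\sigma/8\), and there are at most \(\rho\) calls.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}
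We use the following special case of a theorem of Andrews et al.

\begin{theorem}[\cite{ACG}]\label{thm:edp}
Fix an integer \(c\geq1\), and assume \(\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(2^{\mathrm{polylog}\,n})\). Given an undirected graph with terminal pairs, no polynomial-time algorithm distinguishes the following cases: all pairs have edge-disjoint paths; or fewer than half of the pairs can be routed with edge congestion \(c\).
\end{theorem}

\begin{theorem}\label{thm:hard}
Under the same assumption, neither min-sum nor min-max undirected TDW has a constant-factor approximation on proper instances with rational lengths.
\end{theorem}
\begin{proof}
Take the line graph of an instance from Theorem~\ref{thm:edp}, give its edges total length at most \(1\), and set \(g=1\). For each end of each pair, add a new terminal. Join it by edges of length \(1\) to the vertices representing the original edges at that end.

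In the first case, all trips can arrive by time \(3\). An \(\alpha\)-approximation for either objective then delivers at least half of the trips by time \(6\alpha\). Conversely, if half of the trips arrive by that time, then at most \(6\alpha+1\) of them visit any vertex. Their walks yield paths of edge congestion at most \(6\alpha+1\) in the original graph. So the algorithm distinguishes the two cases for \(c=\lceil6\alpha+1\rceil\).
\end{proof}

\section{Approximation algorithm}\label{sec:alg}
\subsection{Algorithm}
\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given an undirected TDW instance and a \(T\)-flow, finds a solution of makespan \(\Ot(T)\) in expected polynomial time.
\end{theorem}

No vertex carries more than \(k\) units of flow, so if \(T/g>k\) we may increase \(g\) to \(T/k\). After scaling time and rounding \(T\) up, we may therefore assume that \(g=1\) and \(T\in[k]\).

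Algorithm~\ref{alg:main} gives the outline. A vehicle waits by going back and forth on an edge, called a \emph{slot}, and this blocks both ends of the edge. Where the network branches little, the trips fall into small clusters and need no waiting. Elsewhere we build trees with many slots, called \emph{stations}, in which waiting vehicles can be moved out of the way. Vehicles travel between stations along disjoint hourglasses.

\begin{algorithm}[h]
\caption{Rounding a \(T\)-flow to time disjoint walks.}\label{alg:main}
\begin{algorithmic}[1]
\While{some trips are unscheduled}
\State Reroute many of them and split these into batches (Lemma~\ref{lem:batch})
\For{each batch}
\State Choose slots (Lemma~\ref{lem:slots})
\State Schedule many of its trips directly, or build stations (Lemma~\ref{lem:stations})
\If{stations were built}
\State Schedule many of its trips through the stations (Lemma~\ref{lem:plan})
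\EndIf
\State Start this schedule one time unit after the previous one ends
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

We show that one pass of the outer loop schedules an \(\Omt(1)\) fraction of the remaining trips within \(\Ot(T)\) time units. A trip that we \emph{discard} is left for a later pass.

\subsection{Forming batches}
This step replaces the vertex constraints by \(\Ot(k)\) constraints, which keeps the size of \(G\) out of our union bounds. It also fixes the length scale of the slots. The \emph{class} of an edge \(e\) is the least power of two that is at least \(\max(1,\lambda(e))\).

\begin{definition}[Batches]
For positive integers \(q,\omega\), a \emph{\((q,\omega)\)-batch} consists of a set of trips, a walk for each trip (its \emph{route}), and \(\Ot(k)\) sets of trips (the \emph{bundles}), such that:
\begin{enumerate}
\item[(B1)] Each route is a concatenation of \(\Ot(1)\) paths, has length \(\Ot(q\omega)\), and contains a matching of \(2q-1\) edges of class \(\omega\).
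\item[(B2)] Each bundle has \(\Ot(q\omega)\) trips, and their routes have a common vertex.
\item[(B3)] The trips whose routes contain any given vertex are covered by at most \(\rho=\Ot(1)\) bundles.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:batch}
Given any \(m\) of the trips, we can find \(q,\omega\) with \(q\omega\leq8T\), and at most \(\lceil T/(q\omega)\rceil\) disjoint \((q,\omega)\)-batches that together contain \(\Omt(m)\) of these trips.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:relay} to the \(2m\) terminals, with the following oracle. Given \((A,B)\), put a red token on each terminal in \(A\) and a blue token on each terminal in \(B\). Direct the flow of the separated trips from \(A\) to \(B\), and apply Lemma~\ref{lem:hourglass} with \(w=\lambda\) and \(Q=R=T\). In each hourglass, match \(a\leq T\) red tokens of \(F^-\) with \(a\) blue tokens of \(F^+\). This gives at least \(\sigma=\Omega(m/\log k)\) edges, and we return \(\sigma\) of them. Each stands for a path through the neck of length at most \(4T\), which we call a \emph{leg}.

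Half of the trips now have routes made of \(\Ot(1)\) legs, and each leg is used \(\Ot(1)\) times. For each hourglass in use, the trips with a leg in it form a bundle. There are \(\Ot(k)\) bundles, each with \(\Ot(T)\) trips that share the neck. A vertex lies in at most one hourglass per oracle call, so (B3) holds.

For a route, let \(D\leq8T\) be the least power of two that is at least \(1\) and at least the length of its longest leg. If \(D>1\), some class \(\omega\leq D\) contributes length at least \(D/(2\log2D)\) to this leg. Taking every second edge of that class gives a matching of size at least
\[
q_0:=\Big\lceil\frac{D}{4\omega\log2D}\Big\rceil.
\]
If \(D=1\), the same holds with \(\omega=q_0=1\). Keep only the trips with the most common pair \((D,\omega)\), and put \(q:=\lceil q_0/2\rceil\). Then \(q\omega\leq D=\Ot(q\omega)\), so (B1) holds.

Finally, assign each trip independently and uniformly to one of \(\lceil T/(q\omega)\rceil\) batches, and restrict the bundles to each batch. The Chernoff bound gives (B2).
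\end{proof}

From now on we fix one batch. Our goal is to schedule an \(\Omt(1)\) fraction of it with makespan \(\Ot(q\omega)\).

\subsection{Choosing slots}
The \emph{slots} will be a matching of edges of class \(\omega\). Let \(G^\ast\) be the multigraph obtained by contracting each slot to a vertex, which we also call a slot. Give each edge of \(G^\ast\) the weight
\[
w(e):=\lambda(e)/\omega+(\text{the number of ends of \(e\) that are slots}).
\]
Distances and depths in \(G^\ast\) refer to \(w\). We identify routes and terminals with their images in \(G^\ast\), and write \(P_i\) for the route of trip \(i\).

The \emph{lift} of a subgraph of \(G^\ast\) is the subgraph of \(G\) obtained by expanding its slots. Trees lift to trees, and disjoint subgraphs have disjoint lifts. A path of weight \(x\) contains at most \(x+1\) slots, and its lift has total length at most \(\omega(x+1)\).

\begin{lemma}\label{lem:slots}
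We can choose slots, an integer \(c=\Ot(q\omega)\), and \(m\) trips forming an \(\Omt(1)\) fraction of the batch, such that:
\begin{enumerate}
\item[(S1)] The trips are partitioned into at most \(8m/c\) nonempty \emph{groups}. Each group and each bundle contains at most \(c\) of them.
\item[(S2)] Each group \(\gamma\) has a route \(P_\gamma\) from the batch that meets the routes of all its members and contains \(q\) slots \emph{owned} by \(\gamma\). No slot has two owners, and each vertex of \(G^\ast\) is on \(\Ot(1)\) of the routes \(P_\gamma\).
\item[(S3)] Every path of \(G^\ast\) inside some \(P_i\) or \(P_\gamma\) has weight at most \(R=\Ot(q)\).
\end{enumerate}
\end{lemma}
\begin{proof}
Repeatedly take the bundle with the most ungrouped trips, and make those trips a group. For some power of two \(c\), the groups of size in \((c/2,c]\) contain an \(\Omega(1/\log k)\) fraction of the batch. Discard all other trips. When the first of these groups was formed, every bundle had at most \(c\) ungrouped trips. So every bundle now has at most \(c\) trips.

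Let \(P_\gamma\) be the route of a uniformly random member of \(\gamma\). It meets the routes of the other members by (B2). The expected number of chosen members in a bundle is at most \(2\). By the Chernoff bound and (B3), we can ensure that each vertex of \(G\) is on at most \(L=\Ot(1)\) of the routes \(P_\gamma\).

Each \(P_\gamma\) has \(2q-1\) disjoint candidate edges by (B1). Process the groups in any order, and call a candidate \emph{blocked} if it shares a vertex with a slot already chosen. If \(\gamma\) has at least \(q\) unblocked candidates, make \(q\) of them its slots. Otherwise discard \(\gamma\). A slot blocks at most \(2L\) candidates, and a discarded group has at least \(q\) blocked ones. So at least a \(1/(2L+1)\) fraction of the groups survive. Let \(n_0\) be their number.

There are \(n_0q\) slots. Each is touched by at most \(2L\) routes \(P_\gamma\) and by at most \(2\rho c\) routes \(P_i\). Discard each group for which \(P_\gamma\) touches more than \(4Lq\) slots. At least \(n_0/2\) groups, and hence at least \(n_0c/4\) trips, remain. Next discard each trip whose route touches more than \(16\rho q\) slots. There are at most \(n_0c/8\) of these, so \(m\geq n_0c/8\). This proves (S1) and (S2). The bounds on touched slots, together with (B1), give (S3).
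\end{proof}

\subsection{Building stations}
Since \(q\leq8k\), there is an integer \(\kappa=O(\log k)\) such that the last bound of Lemma~\ref{lem:hourglass}, with \(Q=q\), is at most \(\kappa q\). Put \(K:=2\kappa\lceil\log500k\rceil\). Both numbers depend only on \(k\).

\begin{definition}[Stations]
A \emph{station} is an hourglass \(F\) in \(G^\ast\) of depth \(\Ot(q)\), together with a list \(Z\) of \(q\) slots in \(F^-\) and three lists \(X_1,X_2,X_3\) of \(Kq\) slots each in \(F^+\). No list contains the neck. In \(Z\), no slot is an ancestor of an earlier one. In each \(X_b\), no slot is an ancestor of a later one, or of a slot in one of the other two lists.
\end{definition}

\begin{lemma}\label{lem:stations}
For the \(m\) trips of Lemma~\ref{lem:slots}, we can find one of the following:
\begin{enumerate}
\item[(i)] A solution for \(\Omt(m)\) trips with makespan \(\Ot(q\omega)\).
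\item[(ii)] At most \(\min(k,8m/c)\) vertex-disjoint stations, and an assignment of \(\Omt(m)\) trips to them. Each assigned trip \(i\) has a connected subgraph \(\widehat P_i\subseteq G^\ast\) of diameter \(\Ot(q)\) that contains \(s_i\), \(t_i\) and its station. Each vertex is in \(\Ot(c)\) of these subgraphs.
\end{enumerate}
\end{lemma}
\begin{proof}
Put
\[
r:=\lceil\log k\rceil,\qquad R_1:=(2r+3)R,\qquad M:=12K+\lceil8(4R_1+1)/q\rceil=\Ot(1).
\]
Let \(I\) be the graph on the trips in which two trips are adjacent if their routes meet in \(G^\ast\). Suppose some ball of radius \(r\) in \(I\) contains members of \(M\) different groups. Then \emph{mark} \(M\) such members, one per group, and remove them from \(I\) together with shortest paths joining them to the center. The removed set has at most \(M(r+1)\) trips, and we call it a \emph{bush}. Repeat this for as long as possible.

\medskip\noindent\textbf{Case 1: at least \(m/2\) trips remain in \(I\).}
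We carve balls as in~\cite{Awerbuch}. Around any trip, take the first ball that does not more than double when its radius grows by one. Keep this ball as a cluster, discard its neighbors, and repeat on the rest of \(I\). At least \(m/4\) trips are kept. Each cluster has radius at most \(r\), so it has fewer than \(Mc=\Ot(q\omega)\) trips.

Routes from different clusters are disjoint in \(G^\ast\). The lift of the union of the routes in a cluster has a spanning tree of diameter at most \(\Lambda=\Ot(q\omega)\). So we may treat these trees simultaneously.

In each tree, delete a vertex that leaves at most half of the cluster's terminals in each component, and recurse on the components. Charge each trip to the first deleted vertex on its tree path. There are \(O(\log k)\) levels of recursion, and we keep the level charged most often. The subtrees at that level are disjoint.

In a subtree with deleted vertex \(z\), label each branch at \(z\) ``in'' or ``out'' at random. Keep a trip charged to \(z\) if it starts at \(z\) or in an in-branch, and ends at \(z\) or in an out-branch. This has probability at least \(1/4\). Send the kept trips along their tree paths so that they visit \(z\) at times \(\Lambda+1,\Lambda+2,\dots\). Two of them have the same time difference at every common vertex as at \(z\), so they do not collide. This gives (i).

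\medskip\noindent\textbf{Case 2: more than \(m/2\) trips were removed.}
Select each bush independently with probability \(1/c\). Call a group \emph{active} if a selected bush contains one of its marked members.

Let \(b_\gamma\leq c\) be the number of marked members of \(\gamma\). Then \(\sum_\gamma b_\gamma\geq m/(2r+2)\), and \(\gamma\) is active with probability \(1-(1-1/c)^{b_\gamma}\geq b_\gamma/(2c)\). By (S1) and Cauchy--Schwarz, the expected number of trips in active groups is at least
\[
\sum_\gamma\frac{b_\gamma^2}{2c}\geq\frac{m}{64(r+1)^2}.
\]
Also, each bundle meets at most \(c\) bushes. By the reverse Markov and Chernoff inequalities, we can ensure both that the active groups contain \(\Omt(m)\) trips and that each bundle meets \(O(\log k)\) selected bushes.

Let \(U\subseteq G^\ast\) be the union of the routes in selected bushes and the routes \(P_\gamma\) of active groups. By (B1), (B3) and (S2), its maximum degree \(\Delta\) is \(\Ot(1)\). Call a slot \emph{usable} if an active group owns it. Every vertex of \(U\) is within distance \(R_1\), in \(U\), of at least \(Mq\) usable slots. Indeed, it reaches the slots of each of the \(M\) marked groups of some selected bush through at most \(2r+3\) routes.

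Choose a maximal set of vertices of \(U\) at pairwise distance more than \(2R_1\), and grow a shortest-path forest from this set. Each tree has depth at most \(2R_1\) and contains the ball of radius \(R_1\) around its root. So each tree has at least \(Mq\) usable slots. From each tree, repeatedly cut off the subtree below a lowest vertex that has at least \(Mq\) usable slots among its remaining descendants, itself included. Attach what is left at the end to the last piece. The resulting disjoint pieces cover the vertices of \(U\). Each has diameter at most \(4R_1\) and between \(Mq\) and \((\Delta+1)Mq\) usable slots. In particular, there are no more pieces than groups.

We make each piece a station. Let it have \(n\) usable slots, and let the neck be a vertex at which every branch has at most \(n/2\) of them. If some branch has at least \(n/4\), let it form \(F^-\) with the neck. Otherwise add branches to \(F^-\) until they have at least \(n/4\). The remaining branches form \(F^+\). Each side now has at least \(n/4\geq3Kq+2(4R_1+1)\) slots other than the neck.

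For \(Z\), list \(q\) of these slots in \(F^-\), shallowest first. List those in \(F^+\) in postorder, and let \(X_1\) be the first \(Kq\). Any later slot that is an ancestor of a slot of \(X_1\) is an ancestor of the last one. There are at most \(4R_1+1\) such slots, and we strike them from the list. Take the next \(Kq\) slots as \(X_2\), strike their ancestors in the same way, and take the next \(Kq\) as \(X_3\).

It remains to assign the trips. Let each active group give weight \(1/q\) to the station of each of its \(q\) slots. A station receives at most \((\Delta+1)M\) in total. By integrality of bipartite matching, we can assign every active group \(\gamma\) to a station that meets \(P_\gamma\), with at most \((\Delta+1)M\) groups per station. For \(i\in\gamma\), let \(\widehat P_i\) be the union of \(P_i\), \(P_\gamma\) and that station. The bounds in (ii) follow from (B3) and (S1)--(S3).
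\end{proof}

\subsection{Waiting without stopping}
We next define a discrete way of moving between slots, and show that nonstop walks can imitate it. A \emph{vehicle} is a copy of a trip. Different vehicles may have the same terminals.

\begin{definition}[Rounds and plans]
A \emph{round} consists of vertex-disjoint hourglasses in \(G^\ast\) of depth \(\Ot(q)\), and an old and a new position for each vehicle. Positions are slots. A vehicle either \emph{stays} at a slot outside all the hourglasses, or \emph{moves} from \(F^-\) to \(F^+\) in one hourglass \(F\) and has a \emph{rank} in \([q]\). Whenever vehicles \(v,v'\) move in the same hourglass and \(v\) has smaller rank, we require:
\begin{enumerate}
\item[(O1)] The old position of \(v'\) is not an ancestor of the old position of \(v\).
\item[(O2)] The new position of \(v\) is not an ancestor of the new position of \(v'\).
\end{enumerate}
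A \emph{plan} is a sequence of rounds, each starting where the previous one ends, with two exceptions to these rules. In the first round, all vehicles move, the old positions are their sources, and (O1) is waived. In the last round, all vehicles move, the new positions are their destinations, and (O2) is waived.

Two vehicles \emph{meet} if they have the same position between two rounds, or the same hourglass and rank in some round.
\end{definition}

Removing vehicles from a round leaves a round. A round can also be \emph{reversed}, by exchanging \(F^-\) with \(F^+\), old with new, and rank \(j\) with rank \(q+1-j\).

\begin{lemma}\label{lem:timing}
Given a plan with \(\Ot(1)\) rounds in which each vehicle meets \(\Ot(\omega)\) others, we can schedule an \(\Omt(1)\) fraction of the vehicles without collisions and with makespan \(\Ot(q\omega)\).
\end{lemma}
\begin{proof}
\textbf{The walks.} Lift each hourglass, and root the lift at one of the at most two vertices coming from the neck. Let \(\delta(x)\) be the length of the tree path from the root to \(x\), and let \(\Lambda=\Ot(q\omega)\) bound all these lengths. Put \(\Theta:=2\Lambda+10\omega(q+1)\). Round \(t=0,1,\dots\) occupies the interval \([t\Theta,(t+1)\Theta]\). Within it, put \(\tau_j:=t\Theta+\Lambda+10\omega j\).

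A vehicle positioned at a slot \emph{shuttles} back and forth on that edge. Suppose it moves with rank \(j\), and let \(u\) be the end of its slot nearer the root. It leaves at its first visit to \(u\) at or after time \(\tau_j-\delta(u)\). Slots have length at most \(\omega\), so it reaches the root during \([\tau_j,\tau_j+2\omega]\). It then descends to the nearer end of its new slot and shuttles there. In the first round it departs from its source \(s\) at time \(\tau_j-\delta(s)\). In the last round it descends to its destination and finishes.

Every move in round \(t\) takes place during \([t\Theta+10\omega,(t+1)\Theta-8\omega]\). So near the boundary between two rounds, all vehicles are shuttling.

\medskip\noindent\textbf{Vehicles that do not meet.} We claim that their visits to any common vertex \(x\) are at least \(2\omega\) apart. If two closer visits were in different rounds, the vehicles would share a slot at the boundary. If they were in the same round and one vehicle stayed, the other would stay at the same slot. So we need only consider vehicles \(v,v'\) that move in the same hourglass with ranks \(j<j'\), and their visits during that round.
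\begin{itemize}
\item Suppose \(x\) comes from \(F^-\) but not from the neck. Then \(v\) visits \(x\) no later than \(\tau_j+2\omega-\delta(x)\), and the image of \(x\) is an ancestor of its old position. By (O1), \(v'\) does not shuttle at \(x\). So \(v'\) visits \(x\) only while ascending, no earlier than \(\tau_{j'}-\delta(x)\).
\item Suppose \(x\) comes from \(F^+\) but not from the neck. Then \(v'\) visits \(x\) no earlier than \(\tau_{j'}+\delta(x)\). By (O2), \(v\) visits \(x\) only while descending, no later than \(\tau_j+2\omega+\delta(x)\).
\item Suppose \(x\) comes from the neck, so that \(\delta(x)\leq\omega\). By (O2), \(v\) does not shuttle there after its move. By (O1), \(v'\) does not shuttle there before its move. So \(v\) visits \(x\) no later than \(\tau_j+3\omega\), and \(v'\) no earlier than \(\tau_{j'}-\omega\).
\end{itemize}
Where (O1) or (O2) is waived, the shuttling that it rules out does not occur. Since \(\tau_{j'}-\tau_j\geq10\omega\), the claim follows.

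\medskip\noindent\textbf{Vehicles that meet.} Delay each whole walk by an independent uniform element of \(\{0,\dots,\omega-1\}\). By the claim, vehicles that do not meet still do not collide. We show that any two vehicles collide with probability \(\Ot(1/\omega)\). This is trivial for \(\omega=1\), so let \(\omega\geq2\). Then every slot is longer than \(\omega/2\).

Cut each of the two walks into \(\Ot(1)\) ascents, descents and shuttles. For one piece from each walk, consider the differences between their visit times at common vertices, before the random delays. Only differences in \([-\omega,\omega]\) can cause a collision, and there are \(O(1)\) such values:
\begin{itemize}
\item Moves in different rounds or different hourglasses give none.
\item Two ascents, or two descents, in the same hourglass give at most one. An ascent and a descent in the same hourglass share at most two vertices, and give at most two.
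\item A shuttle on a slot \(e\) shares at most two vertices with the other piece. If that piece is also a shuttle, it is on the same slot. So the differences at each shared vertex lie in an arithmetic progression with step \(2\lambda(e)>\omega\).
\end{itemize}
Each value causes a collision with probability at most \(2/\omega\), which proves the bound.

The graph of colliding pairs thus has expected average degree \(\Ot(1)\). By Markov's inequality we can ensure average degree \(\Ot(1)\). The greedy algorithm then finds an independent set containing an \(\Omt(1)\) fraction of the vehicles.
\end{proof}

\subsection{Routing through stations}
\begin{lemma}\label{lem:plan}
In case (ii) of Lemma~\ref{lem:stations}, we can find a solution for \(\Omt(m)\) trips with makespan \(\Ot(q\omega)\).
\end{lemma}
\begin{proof}
Divide each station into \(q\) \emph{cells}. The \emph{home} of cell \(j\) is the \(j\)th slot of \(Z\). Its \(3K\) \emph{berths} are the slots in positions \((j-1)K+1,\dots,jK\) of \(X_1\), \(X_2\) and \(X_3\). Its \emph{dock} is its first berth in \(X_1\). The total number \(N\) of cells is at most \(8mq/c\), and also at most \(8k^2\).

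A \emph{sorting round} uses the stations as its hourglasses. The vehicles of cell \(j\) start at its home, have rank \(j\), and move to slots of \(X_1\cup X_2\cup X_3\). By the definition of a station, this is a round provided that, within each \(X_b\), vehicles of lower cells get strictly earlier slots. A reversed sorting round brings vehicles home.

Replace each assigned trip by \(\lceil q\omega/c\rceil\) vehicles. There are now \(\Omt(N\omega)\) vehicles. Since \(c=\Ot(q\omega)\), each vertex is in the subgraphs \(\widehat P_i\) of \(\Ot(q\omega)\) vehicles. All trips have the same number of copies, so it suffices to schedule an \(\Omt(1)\) fraction of the vehicles. We construct a plan for such a fraction and apply Lemma~\ref{lem:timing}.

\medskip\noindent\textbf{The first and last rounds.} Put a red token on the source of each vehicle, and \(\omega\) blue tokens on each dock. Let each vehicle send \(1/q\) units from its source to each dock of its station, along shortest paths in \(\widehat P_i\). Each vertex carries \(\Ot(q\omega)\) units, and each dock receives \(\Ot(\omega)\). After dividing the flow by \(\Ot(1)\), we can apply Lemma~\ref{lem:hourglass} with \(Q=q\omega\).

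In each resulting hourglass, choose \(a\) vehicles with sources in \(F^-\), and list \(\lceil a/\omega\rceil\leq q\) docks of \(F^+\), deepest first. Distribute the vehicles over these docks, at most \(\omega\) per dock, and rank each vehicle by the index of its dock. This is a first round for an \(\Omt(1)\) fraction of the vehicles. Discard the others.

Repeat the construction with the destinations of the remaining vehicles in place of the sources. Reversing the result gives a last round for an \(\Omt(1)\) fraction of them. Let \(n\) be the number of vehicles left, so that \(\Omt(N\omega)\leq n\leq N\omega\).

Each vehicle now has an \emph{entry cell} and an \emph{exit cell}, and a cell plays each role for at most \(\omega\) vehicles. Join the two docks of each vehicle by a shortest path within the union of its first hourglass, \(\widehat P_i\), and its last hourglass. These \emph{dock paths} have weight \(\Ot(q)\), and each vertex is on \(\Ot(q\omega)\) of them.

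\medskip\noindent\textbf{An oracle on the cells.} We will apply Lemma~\ref{lem:relay} to the \(n\) entry--exit pairs. Let \((A,B)\) be a partition of the cells that separates at least \(n/4\) pairs. Put one red token on every berth of a cell in \(A\), and one blue token on every berth of a cell in \(B\). Direct the dock paths of the separated pairs from \(A\) to \(B\), and divide by \(\Ot(\omega)\). This gives a flow of value \(\Omt(N)\) to which Lemma~\ref{lem:hourglass} applies with \(Q=q\). Each resulting hourglass contains at most \(\kappa q\) berths.

In each hourglass, list \(a\) red berths of \(F^-\), shallowest first, and \(a\) blue berths of \(F^+\), deepest first. The two \(j\)th entries form a \emph{link} of rank \(j\). There are \(\Omt(N)\) links.

Now keep each hourglass independently with probability \(1/12\). Independently, let each station choose one of \(X_1,X_2,X_3\) uniformly as its \emph{waiting list}. Keep a link if its hourglass is kept and neither of its berths is on a waiting list. A link is kept with probability at least \(1/36\), even if both berths are in the same station. So with probability at least \(1/72\), at least a \(1/72\) fraction of the links are kept.

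For any list \(X_b\), divide the number of its slots in kept hourglasses by \(\kappa q\). This is a sum of independent \([0,1]\)-valued variables with mean at most \(K/(12\kappa)\). It reaches \(K/(2\kappa)\) with probability at most \(1/(500k)\). There are at most \(3k\) lists, and \(3/500<1/144\). Hence we can ensure both that \(\Omt(N)\) links are kept, and that every list has at least \(Kq/2\geq q\) slots outside the kept hourglasses. Call these slots \emph{free}.

Each link joins a cell of \(A\) to a cell of \(B\), and each cell has at most \(3K\) links. A maximal matching on the cells therefore contains at least \(\sigma=\Omt(N)\) kept links. The oracle returns \(\sigma\) of them.

\medskip\noindent\textbf{Crossing a matching.} Suppose every vehicle is at the home of its current cell. Take any set of vehicles in matched cells of \(A\). The following three rounds carry exactly these vehicles across the matching.
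\begin{enumerate}
\item A sorting round sends each crossing vehicle to the red berth of its link. It sends every other vehicle of cell \(j\) to the \(j\)th free slot of the waiting list.
\item A round on the kept hourglasses moves each crossing vehicle to the blue berth of its link, with the rank of that link. All other vehicles stay.
\item A reversed sorting round brings each vehicle to the home of the cell it now belongs to.
\end{enumerate}
The first and third are rounds because crossing vehicles avoid the waiting lists, and each list is used in the order of the cells. The second is a round by the ordering of the links and the definition of free slots. Reversing the hourglasses in the second round lets vehicles cross from \(B\) to \(A\) in the same way.

\medskip\noindent\textbf{The plan.} Lemma~\ref{lem:relay} gives \(\Ot(1)\) matchings and, for at least \(n/2\) vehicles, a path of at most \(h=\Ot(1)\) edges from the entry cell to the exit cell. Discard the other vehicles. Each edge is on \(\lceil16hn/\sigma\rceil=\Ot(\omega)\) paths at most. Each cell has degree \(\Ot(1)\) and starts at most \(\omega\) paths, so it is on \(\Ot(\omega)\) paths.

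Begin with the first round, followed by a reversed sorting round from the docks. Then go through all the matchings in both directions, and do so \(h\) times. Each vehicle crosses the next edge of its path at the first opportunity. End with a sorting round to the docks and the last round.

This plan has \(\Ot(1)\) rounds. Two vehicles meet only if their paths share a cell, so each vehicle meets \(\Ot(\omega)\) others. Lemma~\ref{lem:timing} completes the proof.
\end{proof}

\subsection{Analysis of the approximation ratio}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:slots}, \ref{lem:stations} and~\ref{lem:plan}, we schedule an \(\Omt(1)\) fraction of each batch with makespan \(\Ot(q\omega)\). By Lemma~\ref{lem:batch}, one pass of Algorithm~\ref{alg:main} therefore schedules an \(\Omt(1)\) fraction of the remaining trips within
\[
\lceil T/(q\omega)\rceil\cdot\Ot(q\omega)=\Ot(T)
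\]
time units. After \(\Ot(1)\) passes no trip remains.

The numbers of vehicles, tokens and cells are polynomial in \(k\). Each walk consists of \(\Ot(1)\) paths and shuttles, so repetition counts and collisions can be computed by rational arithmetic. The expected running time is thus polynomial.
\end{proof}

\begin{theorem}\label{thm:approx}
On proper instances, min-sum and min-max undirected TDW have randomized \(\Ot(1)\)-approximation algorithms that run in expected polynomial time.
\end{theorem}
\begin{proof}
We use a standard linear program with geometrically increasing deadlines. Put \(T_j:=2^jg\), and let \(J\) be least with \(T_J\geq k^2(g+\sum_e\lambda(e))\). Sending the trips one at a time shows that no arrival time in an optimal solution exceeds \(T_J\).

For each trip \(i\) and each \(0\leq j\leq J\), the program has a variable \(x_{ij}\geq0\) and a flow of value \(x_{ij}\) from \(s_i\) to \(t_i\), of total length at most \(T_jx_{ij}\). We require \(\sum_jx_{ij}=1\) for each \(i\). For each \(j\), the flows with index \(j\) may put load at most \(2T_j/g\) on each vertex. Put \(a_i:=\sum_jT_jx_{ij}\), and minimize \(\sum_ia_i\) or \(\max_ia_i\) according to the objective.

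The value of this program is at most twice the optimum. To see this, take an optimal solution, shorten its walks to paths, and give each trip the least \(T_j\) that is at least its arrival time. As the instance is proper, this \(T_j\) is at most twice the arrival time.

Now solve the program, and let \(j(i)\) be the least \(j\) with \(T_j\geq2a_i\). Since \(a_i\geq g\), we have \(T_{j(i)}\leq4a_i\). By Markov's inequality, the flows of trip \(i\) with index at most \(j(i)\) have total value at least \(1/2\). Their average length is at most \(T_{j(i)}\), so at least \(1/4\) of a unit is on paths of length at most \(2T_{j(i)}\). Scale this part to one unit. The trips with \(j(i)=j\) then put load at most \(4\sum_{j'\leq j}2T_{j'}/g\leq16T_j/g\) on each vertex, so they have a \(16T_j\)-flow.

Apply Theorem~\ref{thm:main} to each of these sets of trips. Run the resulting schedules in increasing order of \(j\), with gaps of length \(g\). Trip \(i\) arrives by time \(\sum_{j\leq j(i)}\Ot(T_j)=\Ot(a_i)\), which proves both claims.
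\end{proof}

\begin{remark}
The same program bounds the cost of schedules in which vehicles may stop on edges. So on proper undirected instances, forbidding stops increases either objective by a factor of at most \(\mathrm{polylog}\,k\).
\end{remark}

\section{Conclusions}\label{sec:concl}
On an undirected graph, with any positive rational lengths and headway, a \(T\)-flow can be turned into nonstop, collision-free walks that finish by time \(T\cdot\mathrm{polylog}\,k\). The worst-case loss lies between two powers of \(\log k\). It can be linear in \(k\) on DAGs, or when vertices may not be repeated. For proper undirected instances this gives a polylogarithmic approximation under both objectives, covering the combination of the three variants proposed in~\cite{BGV}. The conjecture in that paper about bounded-degree DAGs is not addressed here.

The main open question is the correct power of the logarithm. The approximation threshold may also be lower than the worst-case loss against \(T\)-flows, since Theorem~\ref{thm:hard} excludes only constant ratios. Theorems~\ref{thm:gap} and~\ref{thm:hard} both use edges much shorter than the headway, so neither rules out a constant factor for integer lengths and \(g=1\). Finally, our vehicles turn back very often. It would be useful to know what is possible with few reversals per vehicle.

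\begin{thebibliography}{BMMS06}

\bibitem[ACG+10]{ACG}
M.~Andrews, J.~Chuzhoy, V.~Guruswami, S.~Khanna, K.~Talwar, and L.~Zhang.
Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs.
\emph{Combinatorica}, 30(5):485--520, 2010.

\bibitem[Awe85]{Awerbuch}
B.~Awerbuch.
Complexity of network synchronization.
\emph{Journal of the ACM}, 32(4), 1985.

\bibitem[BEFG26]{BEFG}
M.~Bentert, E.~Eiben, F.~V. Fomin, and P.~A. Golovach.
Routing multiple agents below the sum of distances.
arXiv:2609.18802, 2026.

\bibitem[BEK+25]{BEK}
U.~Bhaskar, K.~Eickhoff, L.~Kauther, J.~Matuschke, B.~Peis, and L.~Vargas Koch.
On the approximability of train routing and the min-max disjoint paths problem.
In \emph{ESA}, 2025. arXiv:2507.03687.

\bibitem[BGV18]{BGV}
A.~Bayen, J.~Goodman, and E.~Vinitsky.
On the approximability of Time Disjoint Walks.
arXiv:1812.10837, 2018.

\bibitem[BMM04]{BMM}
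C.~Busch, M.~Magdon-Ismail, and M.~Mavronicolas.
Universal bufferless routing.
In \emph{WAOA}, 2004.

\bibitem[BMMS06]{BMMS}
C.~Busch, M.~Magdon-Ismail, M.~Mavronicolas, and P.~Spirakis.
Direct routing: Algorithms and complexity.
\emph{Algorithmica}, 45, 2006.

\bibitem[CKL+07]{CKL}
J.~Chen, R.~D. Kleinberg, L.~Lov\'asz, R.~Rajaraman, R.~Sundaram, and A.~Vetta.
(Almost) tight bounds and existence theorems for single-commodity confluent flows.
\emph{Journal of the ACM}, 54(4), 2007.

\bibitem[CKN18]{CKN}
J.~Chuzhoy, D.~H.~K. Kim, and R.~Nimavat.
Almost polynomial hardness of node-disjoint paths in grids.
In \emph{STOC}, 2018.

\bibitem[CL12]{CL}
J.~Chuzhoy and S.~Li.
A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2.
In \emph{FOCS}, 2012. arXiv:1208.1272.

\bibitem[Erd59]{Erdos}
P.~Erd\H{o}s.
Graph theory and probability.
\emph{Canadian Journal of Mathematics}, 11:34--38, 1959.

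\bibitem[FF58]{FF}
L.~R. Ford and D.~R. Fulkerson.
Constructing maximal dynamic flows from static flows.
\emph{Operations Research}, 6(3), 1958.

\bibitem[GKQ17]{GKQ}
M.~J. Golin, H.~Khodabande, and B.~Qin.
Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems.
In \emph{ISAAC}, 2017.

\bibitem[HHL+24]{HHL}
B.~Haeupler, D.~E. Hershkowitz, J.~Li, A.~Roeyskoe, and T.~Saranurak.
Low-step multi-commodity flow emulators.
In \emph{STOC}, 2024. arXiv:2406.14384.

\bibitem[KKOV07]{KKOV}
R.~Khandekar, S.~Khot, L.~Orecchia, and N.~K. Vishnoi.
On a cut-matching game for the sparsest cut problem.
Technical Report UCB/EECS-2007-177, University of California, Berkeley, 2007.

\bibitem[KMM+21]{KMM}
N.~Klobas, G.~B. Mertzios, H.~Molter, R.~Niedermeier, and P.~Zschoche.
Interference-free walks in time: Temporally disjoint paths.
arXiv:2105.08335, 2021.

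\bibitem[KRV09]{KRV}
R.~Khandekar, S.~Rao, and U.~Vazirani.
Graph partitioning using single commodity flows.
\emph{Journal of the ACM}, 56(4), 2009.

\bibitem[LMR94]{LMR}
F.~T. Leighton, B.~M. Maggs, and S.~B. Rao.
Packet routing and job-shop scheduling in \(O(\text{congestion}+\text{dilation})\) steps.
\emph{Combinatorica}, 14(2), 1994.

\bibitem[LR99]{LR}
T.~Leighton and S.~Rao.
Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms.
\emph{Journal of the ACM}, 46(6), 1999.

\bibitem[ST01]{ST}
A.~Srinivasan and C.-P. Teo.
A constant-factor approximation algorithm for packet routing and balancing local vs.\ global criteria.
\emph{SIAM Journal on Computing}, 30(6), 2001.

\end{thebibliography}

\end{document}
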